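# The Shape of the Feasible Set in Low Rank Reverse Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the possible shapes of the feasible set of a reverse convex program of rank $m\ge2$ in the sense of Tuy and Nghia. For semialgebraic data and an open forbidden region, the homotopy types that occur are exactly those of the compact polyhedra in $R^{m-1}$ and of the $(m-1)$-sphere. For fixed $m$, every subcomplex of the unit grid in $R^{m-1}$ described by a Boolean circuit is realized, up to homotopy, by a linear program of polynomial size with one additional quadratic or multiplicative constraint of rank $m$. For these two constraints, with data written in binary, deciding whether two feasible points are joined by a feasible path is coNP-complete for $m=2$ and PSPACE-complete for every $m\ge3$. Simple connectivity of the feasible set is decidable if and only if $m\le4$.

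## 1. Introduction

This paper studies the feasible set $S$ of the problem

$$\min\{\langle c,x\rangle \mid x\in D,\ \varphi(g(x))\le 1\}. \tag{P}$$

Here $D\subset R^n$ is compact and convex, $g:D\to R^m$ is continuous, $m\ge2$, and $\varphi$ is quasiconcave on a convex set $Y\supset g(D)$. Following Tuy and Nghia [22], we fix $0\le p\le m$, put $K=\{y\in R^m_+\mid y_i=0 \text{ for } i>p\}$, and assume:

**(A1)** $Y+K\subset Y$, and $\varphi(y+u)\ge\varphi(y)$ for all $y\in Y$, $u\in K$.

**(A2)** $g_1,\dots,g_p$ are convex and $g_{p+1},\dots,g_m$ are affine.

In place of their remaining assumptions we require:

**(A0)** The convex set $C=\{y\in Y\mid\varphi(y)>1\}$, the *forbidden region*, is nonempty and open.

The number $m$ is the *rank*. An inequality $\langle c,x\rangle\le\gamma$ can be absorbed into $D$, so our results also apply to the set of solutions at least as good as an incumbent.

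Two special cases will receive particular attention. In both, $D$ is a polytope and $g$ is affine.

(1) Linear program with an additional quadratic constraint:

$$x\in D,\qquad z(x)\le y_1(x)^2+\dots+y_{m-1}(x)^2. \tag{Q}$$

Here $g=(z,y)$, $\varphi=1+z-|y|^2$ and $p=1$. This is test constraint (0) of [22] with unit coefficients.

(2) Linear program with an additional multiplicative constraint:

$$x\in D,\qquad g_1(x)\cdots g_m(x)\le1. \tag{M}$$

Here the $g_i$ are positive on $D$, $Y$ is the open positive orthant and $p=m$.

The decomposition method of [22] uses convex subproblems indexed by vectors $t\in R^m$ to decide whether a better feasible solution exists. We ask how much more these subproblems reveal. *What shapes can $S$ have when the rank is $m$, and how hard is it to recognize the shape?* The simplest instance of this question matters for local search: can the optimum be reached from the incumbent without leaving $S$?

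It has long been known that $S$ may be disconnected (see Hillestad and Jacobsen [11]). Deciding whether $S$ is nonempty is NP-hard already for $m=2$, as shown by Pardalos and Vavasis [19] for (Q) and by Matsui [17] for (M). For general semialgebraic sets, deciding whether two points are connected is PSPACE-complete (Reif [20], Canny [6]), but the hard instances have an unbounded number of nonconvex constraints. When the total number of linear and quadratic inequalities is fixed, all Betti numbers can be computed in polynomial time [4]. Recently Illmer, Netzer and Wolf [12, 13] studied the topology of particular differences of convex sets, by arguments related to those of our Sec. 2. We know of no earlier description of the shapes of fixed rank, or of the complexity of recognizing them.

We show that, for semialgebraic data, $S$ is homotopy equivalent to a subset of the unit sphere of $R^m$. Conversely, (Q) and (M) realize exponentially large complexes in $R^{m-1}$ with polynomially many inequalities. This is applied to four questions about a rational instance of (Q) or (M), given in binary together with two rational feasible points $x^0,x^1$:

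- (I) Are $x^0$ and $x^1$ joined by a path in $S$?
- (II) Is $S$ connected?
- (III) Is $S$ simply connected (in particular, connected)?
- (IV) Is $S$ contractible?

A positive answer to (IV) is necessary for a change of variables to make $S$ convex. Table 1 gives the results for each fixed rank. Only the entry for (IV) with $m=5$ is incomplete.

Table 1

| | $m=2$ | $m=3,4$ | $m=5$ | $m\ge6$ |
|---|---|---|---|---|
| (I), (II) | coNP-complete | PSPACE-complete | PSPACE-complete | PSPACE-complete |
| (III) | coNP-complete | PSPACE-complete | undecidable | undecidable |
| (IV) | coNP-complete | PSPACE-complete | PSPACE-hard | undecidable |

In Sec. 2 we reduce $S$ to a set of dual vectors. In Sec. 3 we determine which shapes occur, and in Sec. 4 we give the construction of polynomial size. The completeness results are proved in Sec. 5 and the undecidability results in Sec. 6.

## 2. Basic Reduction

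Let $\mathbb S$ be the unit sphere of $R^m$ and $K^*=\{t\mid t_1,\dots,t_p\ge0\}$. Define

$$\mu(t)=\min_{x\in D}\langle t,g(x)\rangle,\qquad \beta(t)=\inf_{y\in C}\langle t,y\rangle,\qquad T=\{t\in\mathbb S\mid\mu(t)\le\beta(t)\}.$$

Since $C+K\subset C$, we have $\beta=-\infty$ outside $K^*$, so $T\subset K^*$. For $t\in K^*$, computing $\mu(t)$ is the convex subproblem of [22]. Apart from the strictness of the inequalities, the optimality criterion of that paper says that $S$ is empty exactly when $T$ is. For $x\in D$ put

$$N(x)=\{t\in\mathbb S\mid\langle t,g(x)\rangle\le\beta(t)\}\subset T.$$

**Theorem 1.** *Under* (A0)–(A2), *the sets $S$ and $T$ have isomorphic Čech cohomology. If $D$, $g$ and $C$ are semialgebraic, then $S$ and $T$ are homotopy equivalent. In that case $x,x'\in S$ are joined by a path in $S$ if and only if $N(x)$ and $N(x')$ lie in the same component of $T$.*

*Proof.* We compare the two projections of a relation, an idea that goes back to Dowker [8]. The function $\beta$ is upper semicontinuous, so

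$$Z=\{(x,t)\mid x\in D,\ t\in N(x)\}$$

is compact. Its projection to $\mathbb S$ is $T$. The fibre over $t\in T$ is convex, by (A2) and because $t\in K^*$.

Since $C$ is open and convex, the separation theorem shows that $N(x)\ne\emptyset$ if and only if $g(x)\notin C$. Thus the projection of $Z$ to $D$ is $S$. The fibre $N(x)$ is the intersection of $\mathbb S$ with the closed convex cone

$$\{t\mid\langle t,y-g(x)\rangle\ge0\ \ \forall y\in C\}.$$

Fix $y^0\in C$. As $C$ is open, every nonzero $t$ in this cone satisfies $\langle t,y^0-g(x)\rangle>0$. Radial projection therefore maps $N(x)$ homeomorphically onto a compact convex set.

By the Vietoris–Begle theorem, both projections induce isomorphisms in Čech cohomology. If the data are semialgebraic, then $Z$, $S$ and $T$ can be triangulated. A continuous surjection of compact polyhedra whose fibres are contractible and locally contractible is a homotopy equivalence, by Smale's theorem [21] and Whitehead's theorem. This gives the remaining assertions. ■

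*Remark 1.* Theorem 1 bounds the rank from below in every description of a given set, however the convex functions $g_i$ are chosen. For example, the complementarity conditions $x_ix_{k+i}=0$, $i=1,\dots,k$, cut a $(k-1)$-sphere out of the simplex $\{x\in R^{2k}_+\mid\sum x_i=1\}$. Any description of this set satisfying (A0)–(A2) has $m\ge k$.

Linear programs admit a second model of $S$.

**Proposition 1.** *Let $D$ be a polytope, let $g$ be affine, and assume* (A0). *Then $S$ deformation retracts onto the union $\Sigma$ of those faces of $D$ which lie entirely in $S$.*

*Proof.* The set $O=g^{-1}(C)\subset R^n$ is open and convex, and $S=D\setminus O$. If a face $F$ of positive dimension meets $O$, then $O$ contains a point $a$ of the relative interior of $F$. A ray from $a$ that has left $O$ does not return to it. Hence radial projection from $a$ deforms $F\setminus O$ onto $\partial F\setminus O$ and fixes the latter set.

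Apply this to all faces meeting $O$, in order of decreasing dimension. Every face containing $F$ also meets $O$, so it is treated before $F$. Vertices in $O$ do not belong to $S$. What remains is $\Sigma$. ■

The next proposition allows us to carry out all constructions for (Q) only. For that constraint we write

$$r=m-1,\qquad w(x)=z(x)-|y(x)|^2,$$

so that $S=\{x\in D\mid w(x)\le0\}$.

**Proposition 2.** *Fix $m$. From a rational instance of* (Q) *one can compute in polynomial time a rational instance of* (M), *with the same $D$ and the same rank, whose feasible set $S'$ contains $S$. The inclusion $S\subset S'$ is a homotopy equivalence.*

*Proof.* The maximum of a concave quadratic function over a polytope is a rational number of size polynomial in the data [16]. We can therefore compute a rational $\delta\in(0,1]$ such that every face $F$ of $D$ satisfies

$$\max_F w\le0\quad\text{or}\quad\max_F w\ge\delta. \tag{2.1}$$

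Let $H$ be an upper bound for $|z|+1$ and $|y|$ on $D$. Take an orthonormal basis of the hyperplane $\sum\zeta_i=0$ in $R^m$, multiply it by $\sqrt2$, and round it within that hyperplane. This gives a rational $m\times r$ matrix $U$ with bounded entries, zero column sums, and

$$\big|\tfrac12|Uy|^2-|y|^2\big|\le\delta/8\quad\text{for }|y|\le H.$$

Put $g_i=1+\zeta_i$, where $\zeta_i=\eta(Uy)_i+\eta^2(z-\delta/2)/m$. If $\eta H$ is small, the $g_i$ are positive on $D$, and

$$\sum_i\log g_i=\eta^2\big(z-\delta/2-\tfrac12|Uy|^2\big)+O(\eta^3H^3),$$

with a constant depending only on $m$. Taking for $\eta$ a small constant multiple of $\delta/H^3$, we obtain

$$\Big|\eta^{-2}\sum_i\log g_i-(w-\delta/2)\Big|\le\delta/4\quad\text{on }D.$$

So $\prod g_i<1$ where $w\le0$, and $\prod g_i>1$ where $w\ge\delta$. Thus $S\subset S'$, and by (2.1) the two sets contain the same faces of $D$. By Proposition 1, both deformation retract onto the same set $\Sigma$. ■

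## 3. Realization of Prescribed Shapes

For (Q), the nonzero vectors with $\beta(t)>-\infty$ are the positive multiples of $(1,-2s)$, $s\in R^r$, and $\beta(1,-2s)=-|s|^2$. Put

$$\Pi(x,s)=z(x)-2\langle s,y(x)\rangle+|s|^2=w(x)+|s-y(x)|^2 .$$

We may then identify

$$T=\{s\in R^r\mid\Pi(x,s)\le0\text{ for some }x\in D\}. \tag{3.1}$$

For $x\in S$, the set $N(x)$ becomes the ball with centre $y(x)$ and radius $\sqrt{-w(x)}$. Note that $\Pi$ is affine in $g(x)$. This is the familiar correspondence between balls and points lifted to a paraboloid (see [10]).

We need unions of balls with prescribed homotopy type. Let $\Gamma$ be a finite complex of convex polytopes in $R^r$; we also write $\Gamma$ for the union of its cells. Let $\sigma^{[\rho]}$ denote the closed $\rho$-neighbourhood of a cell $\sigma$. By Hoffman's error bound there is $\kappa\ge1$ such that

$$\operatorname{dist}(s,\sigma\cap\tau)\le\kappa\max\{\operatorname{dist}(s,\sigma),\operatorname{dist}(s,\tau)\} \tag{3.2}$$

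for all $s$ and all intersecting cells $\sigma,\tau$. Choose $\rho_0>0$ smaller than half the distance between any two disjoint cells, and set $\rho_j=(2\kappa)^{-j}\rho_0$.

**Proposition 3.** *For each cell $\sigma$, let $B_\sigma$ be a compact semialgebraic union of closed balls centred in $\sigma$, such that*

$$\sigma^{[\rho_j/2]}\subset B_\sigma\subset\sigma^{[\rho_j]},\qquad j=\dim\sigma. \tag{3.3}$$

*Then the inclusion $\Gamma\subset\bigcup_\sigma B_\sigma$ is a homotopy equivalence.*

*Proof.* We first check that $B_\sigma\cap B_\tau\subset B_{\sigma\cap\tau}$, where $B_\emptyset=\emptyset$. This is clear if the cells are disjoint or if one is a face of the other. Otherwise both have dimension greater than $j=\dim(\sigma\cap\tau)$. By (3.2), a point of $B_\sigma\cap B_\tau$ then lies within $\kappa\rho_{j+1}=\rho_j/2$ of $\sigma\cap\tau$, as required.

For a subcomplex $\Gamma'$ let $B(\Gamma')=\bigcup_{\sigma\in\Gamma'}B_\sigma$. It follows that

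$$B(\Gamma')\cap B(\Gamma'')=B(\Gamma'\cap\Gamma'').$$

We prove that $\Gamma'\subset B(\Gamma')$ is a homotopy equivalence by induction on the number of cells.

Suppose that $\Gamma'$ consists of one cell $\sigma$ and its faces. Move each point of $B(\Gamma')$ linearly to its nearest point in $\sigma$. The nearest point map is nonexpansive and fixes $\sigma$, so this motion preserves every ball centred in $\sigma$. It is therefore a deformation retraction onto $\sigma$.

Any other nonempty $\Gamma'$ is the union of two smaller subcomplexes. The claim holds for these and for their intersection. It follows for $\Gamma'$ by the gluing theorem for homotopy equivalences, which applies because compact semialgebraic pairs can be triangulated. ■

**Theorem 2.** *Let $m\ge2$. The homotopy types of the nonempty feasible sets of semialgebraic problems* (P) *of rank $m$ satisfying* (A0)–(A2) *are exactly those of the nonempty compact polyhedra in $R^{m-1}$ and that of $\mathbb S$. The latter requires $p=0$.*

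*Each of the former is attained by rational instances of both* (Q) *and* (M). *Such instances can be computed from a simplicial complex in $R^{m-1}$ with rational vertices.*

*Proof.* By Theorem 1, $S\simeq T$. If $T\ne\mathbb S$, as is always the case when $p\ge1$, stereographic projection takes $T$ to a compact semialgebraic subset of $R^{m-1}$. By the triangulation theorem, this set is homeomorphic to a polyhedron in $R^{m-1}$. The sphere is attained by $D=[-2,2]^m$, $g(x)=x$, $\varphi(y)=2-|y|^2$.

Conversely, let $\Gamma$ be a simplicial complex in $R^r$. After a small perturbation, its vertices are rational. An integer $\kappa$ satisfying (3.2) can be found with Tarski's decision procedure, and we take $\rho_0$ rational. In each $j$-simplex $\sigma$ choose a finite set $A_\sigma$ of rational points such that every point of $\sigma$ is within $\rho_j/2$ of $A_\sigma$. Let $g$ be the identity on

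$$D=\operatorname{conv}\big\{(|a|^2-\rho_{\dim\sigma}^2,\ a)\ \big|\ \sigma\in\Gamma,\ a\in A_\sigma\big\}\subset R^m.$$

Since $\Pi(\cdot,s)$ attains its minimum at one of the generating points, (3.1) shows that $T$ is the union of the balls of radius $\rho_{\dim\sigma}$ about the points $a\in A_\sigma$. These satisfy (3.3), so $S\simeq T\simeq\Gamma$. Proposition 2 gives the result for (M). ■

## 4. A Construction of Polynomial Size

The polytope just constructed is generated by at least one point for each cell of $\Gamma$. We now show that additional variables allow an exponentially smaller description.

A cell of the unit cubical grid in $R^r$ is determined by its centre, which belongs to $(\frac12\mathbb Z)^r$. A *succinct complex* is a nonempty subcomplex $\Gamma$ of this grid inside $[0,2^N]^r$, given by a Boolean circuit. The circuit reads a centre in binary and decides whether the cell belongs to $\Gamma$.

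**Theorem 3.** *Fix $m=r+1\ge2$. From a succinct complex $\Gamma$ in $R^r$ one can compute in polynomial time a rational instance of* (Q), *and one of* (M), *with $S\simeq\Gamma$. For any vertex $a$ of $\Gamma$ one can also compute in polynomial time a rational point $x(a)\in S$, in such a way that $x(a)$ and $x(a')$ are connected in $S$ exactly when $a$ and $a'$ are connected in $\Gamma$.*

The construction combines two known devices. One is the reflection relation of Ben-Tal and Nemirovski [5] and Kaibel and Pashkovich [14]. The other is the use of a concave square to penalize many fractional variables at once, as in [19].

A *step with mirror $\alpha$* is the linear system that passes from a pair of variables $(u,v)$ to

$$u^+=u+\lambda,\quad v^+=v+2\alpha\lambda,\qquad\text{where}\quad\lambda,\bar\lambda\ge0,\quad\lambda+\bar\lambda=2(\alpha-u).$$

Direct computation gives

$$u^+=u+\lambda=2\alpha-u-\bar\lambda,\qquad v^+-(u^+)^2=v-u^2+\lambda\bar\lambda. \tag{4.1}$$

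The step is *exact with bit 0* if $\lambda=0$, in which case $u$ stays fixed. It is *exact with bit 1* if $\bar\lambda=0$, in which case $u$ is reflected in $\alpha$. In general $u^+$ lies between $u$ and its reflection.

*Proof of Theorem 3.* By Proposition 2 it suffices to treat (Q).

*Step 0. Addresses and parameters.* For $b\in\{0,1\}^N$ set $k_0=0$, and for $l=1,\dots,N$ set

$$k_l=k_{l-1}\ \text{ if }b_l=0,\qquad k_l=2^l-1-k_{l-1}\ \text{ if }b_l=1.$$

The map $b\mapsto k(b)=k_N$ is a bijection onto $\{0,\dots,2^N-1\}$ (the reflected Gray code).

For $e\in\{0,\frac12,1,\dots,\frac72\}^r$ and $b=(b^1,\dots,b^r)\in\{0,1\}^{rN}$, let $\sigma(e,b)$ be the cell with centre $e+4(k(b^1),\dots,k(b^r))$. Every cell of $\Gamma$ has exactly one such representation. Its dimension $j(e)$ is the number of noninteger coordinates of $e$.

For each of the $8^r$ vectors $e$, construct a circuit of NAND gates that decides from $b$ whether $\sigma(e,b)\in\Gamma$. Let $G$ bound the number of gates in each of these circuits.

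The grid satisfies (3.2) with $\kappa=2$, because the distance from a number to the intersection of two intersecting intervals is the larger of its distances to the intervals. Accordingly we take

$$\rho_j=4^{-j}2^{-G-2},$$

and we let $h=2^{-L}$ be the largest power of two not exceeding $\rho_r/r$.

*Step 1. One coordinate.* Fix $e$ and a coordinate $i$. If $e_i$ is an integer, start from $(u,v)=(0,0)$.

Otherwise start from $u=-\frac12+\frac h2$, $v=u^2$, and perform $L$ *fine* steps with mirrors $-\frac12+2^{l-1}h$, $l=1,\dots,L$. After these, $|u|\le\frac12$. Exact fine steps produce the midpoints of all the $2^L$ equal subintervals of $[-\frac12,\frac12]$.

In both cases, continue with $N$ *coarse* steps with mirrors $\alpha_l=2^{l+1}-2$, $l=1,\dots,N$. By induction, $-\frac12\le u\le\alpha_l-\frac32$ before the $l$th coarse step. Hence every coarse step satisfies

$$\lambda+\bar\lambda\ge3,\qquad\text{and so}\qquad\lambda\bar\lambda\ge\min\{\lambda,\bar\lambda\}. \tag{4.2}$$

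Exact coarse steps with bits $b^i$ send $u$ to $4k(b^i)\pm u$.

Let $(u_i,v_i)$ be the final pair, and define

$$y_i=u_i+e_i,\qquad z=\sum_{i=1}^r(v_i+2e_iu_i+e_i^2)-\rho_{j(e)}^2 .$$

By (4.1),

$$w=-\rho_{j(e)}^2+\sum_{\text{all steps}}\lambda\bar\lambda. \tag{4.3}$$

*Step 2. The circuit.* To each coarse step attach an input variable $\xi\in[0,1]$ with

$$\xi\le\lambda,\qquad1-\xi\le\bar\lambda.$$

To each gate with inputs $\xi',\xi''$ attach a variable $\xi\in[0,1]$ with

$$\xi\ge1-\xi',\qquad\xi\ge1-\xi'',\qquad\xi\le2-\xi'-\xi''.$$

Require the output variable to equal 1. Steps 1 and 2 define a possibly empty polytope $D_e$.

Whatever the fine steps are, exact coarse steps with bits $b$ extend to a point of $D_e$ if and only if $\sigma(e,b)\in\Gamma$. We say that such a point *represents* the cell $\sigma(e,b)$. It satisfies $y\in\sigma(e,b)$.

*Step 3. The convex hull.* Write $D_e=\{x_e\mid A_ex_e\le d_e\}$, counting $z$ and $y$ among the variables and including explicit bounds on all variables. Following Balas [3], let

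$$D=\Big\{(x_e,\theta_e)_e\ \Big|\ A_ex_e\le\theta_ed_e,\ \ \theta_e\ge0,\ \ \sum_e\theta_e=1\Big\},$$

and let $g$ be the sum of the $(z,y)$-parts of the $x_e$. Then $g(D)=\operatorname{conv}\bigcup_e g(D_e)$, where $D_e$ is identified with the face $\theta_e=1$. This description has polynomial size.

*Step 4. Verification.* For a $j$-cell $\sigma\in\Gamma$ put

$$B_\sigma=\{s\mid\Pi(x,s)\le0\text{ for some }x\text{ representing }\sigma\}.$$

This is a compact semialgebraic union of balls centred in $\sigma$. By (4.3), their radii are at most $\rho_j$. Points with exact fine steps give balls of radius exactly $\rho_j$, and every point of $\sigma$ is within $h\sqrt r/2\le\rho_j/2$ of the centre of such a ball. Thus (3.3) holds. We claim that

$$T=\bigcup_{\sigma\in\Gamma}B_\sigma. \tag{4.4}$$

One inclusion follows from (3.1). For the other, let $s\in T$. Since $\Pi$ is affine in $g(x)$, there are $e$ and $x\in D_e$ with $\Pi(x,s)\le0$. Write $\rho=\rho_{j(e)}$, and let $\Delta$ be the sum of $\min\{\lambda,\bar\lambda\}$ over all coarse steps of $x$. By (4.2) and (4.3),

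$$\Delta\le\rho^2,\qquad|s-y(x)|\le\rho. \tag{4.5}$$

Assign to each coarse step the bit 0 if $\lambda\le\bar\lambda$ and the bit 1 otherwise. Call the resulting string $b$. Each input variable differs from its bit by at most $\Delta$. The gate inequalities imply that a gate variable differs from its true value on input $b$ by at most the sum of the errors of its two inputs. The error at the output is therefore at most $2^G\Delta<1$. Hence the circuit accepts $b$, and $\sigma=\sigma(e,b)\in\Gamma$.

Let $x'$ be the point representing $\sigma$ that has the same fine steps as $x$. By the first formula in (4.1), each coarse step increases the difference between the values of $u$ in $x$ and in $x'$ by at most $\min\{\lambda,\bar\lambda\}$. Together with (4.2) and (4.3), this gives

$$|y(x')-y(x)|\le\Delta,\qquad w(x')\le w(x)-\Delta.$$

Using (4.5) and $\rho\le\frac14$, we obtain

$$\Pi(x',s)\le w(x)-\Delta+\big(|s-y(x)|+\Delta\big)^2\le\Pi(x,s)-\Delta(1-2\rho-\rho^2)\le0.$$

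So $s\in B_\sigma$, which proves (4.4).

By Proposition 3, the inclusion $\Gamma\subset T$ is a homotopy equivalence, and by Theorem 1, $S\simeq T$. Finally, let $x(a)$ be the point representing the vertex $a$. Then $a\in N(x(a))$, and the last assertion also follows from Theorem 1. ■

## 5. Connectedness and Its Complexity

We first establish the upper bounds of Table 1.

**Proposition 4.** *For* (Q) *and* (M), *questions* (I) *and* (II) *belong to PSPACE. So do* (III) *and* (IV) *if $m\le4$. If $m=2$, all four belong to coNP.*

*Proof.* For $x\in S$ let $\nu(x)=\nabla\varphi(g(x))$. The direction of $\nu(x)$ belongs to $N(x)$, because $\varphi$ is concave for (Q) and $\log\varphi$ is concave for (M). Consequently the segment from $x$ to a vertex of $D$ minimizing $\langle\nu(x),g(\cdot)\rangle$ lies in $S$.

A face of $D$ can be named by its set of tight inequalities. Whether it lies in $\Sigma$ can be decided in polynomial space, since the existential theory of the reals belongs to PSPACE [6]. By Proposition 1, question (I) reduces to reachability in the graph of $\Sigma$, which is in PSPACE by Savitch's theorem.

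The simplices of the barycentric subdivision of $\Sigma$ are chains of faces, and so have names of polynomial length. The boundary matrices thus have exponential size, with entries computable in polynomial space. The rank of an integer matrix is computable in space polylogarithmic in its size (see [2]). Hence all Betti numbers $b_i(S)$ are computable in polynomial space. This settles (II).

Let $m\le4$. By Theorem 2, $S$ is homotopy equivalent to a polyhedron in $R^3$, and hence to a regular neighbourhood $V$ of that polyhedron. Suppose that $b_0=1$ and $b_1=0$. The inequality $b_1(\partial V)\le2b_1(V)$, valid for compact orientable 3-manifolds, shows that $\partial V$ consists of spheres. By van Kampen's theorem, $\pi_1(V)$ is then a free factor of the fundamental group of the 3-sphere, so it is trivial. Thus (III) is equivalent to $b_0=1$, $b_1=0$. Moreover, $H_2(V)$ is free and the higher homology vanishes. So (IV) is equivalent to $b_0=1$, $b_1=b_2=0$.

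Let $m=2$. Then $T$ is a nonempty finite union of closed subarcs of the arc $K^*\cap\mathbb S$, so (II), (III) and (IV) are equivalent. Consider a gap between two consecutive components of $T$. No single vertex $v$ of $D$ can attain $\mu(t)$ throughout the gap. Otherwise both ends of the gap, and hence the whole gap, would lie in the arc $N(v)\subset T$.

Each gap therefore contains a direction orthogonal to a nonzero vector $g(v)-g(v')$, where $v,v'$ are vertices. This direction has a rational representative $t$ of polynomial size. A certificate of disconnectedness consists of such a $t\in K^*$ with $\mu(t)>\beta(t)$, and of two feasible points whose vectors $\nu$ lie on opposite sides of $t$. For (I) these points are $x^0,x^1$; for (II) they can be taken to be vertices.

The certificate is valid by Theorem 1. It can be checked in polynomial time, since $\mu(t)$ is the value of a linear program, while $\beta(t)=-t_2^2/(4t_1)$ for (Q) and $\beta(t)=2\sqrt{t_1t_2}$ for (M). ■

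For the lower bound we need a planar complex that evaluates a quantified formula. Evaluating formulas by paths in layered grid graphs is a known technique (see [1]). The version below produces a single tree when the formula is true, which lets us treat all four questions together.

**Proposition 5.** *From a quantified Boolean formula one can compute in polynomial time a one-dimensional succinct complex $\Gamma\subset R^2$ and vertices $a^0,a^1$ with the following properties.*

(i) *The vertex $a^1$ is the only point of $\Gamma$ with the largest first coordinate.*

(ii) *If the formula is false, then $a^0$ and $a^1$ lie in different components.*

(iii) *If it is true, then $\Gamma$ is a tree, and the first coordinate never decreases along the path from $a^0$ to $a^1$.*

*Proof.* Let the formula be in prenex form with $q\ge1$ quantifiers, and consider its binary evaluation tree, whose leaves have height 0. For a node $v$ of height $i$ put

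$$\Lambda_v=\begin{cases}2^{i+1}\mathbb Z&\text{if }v\text{ is a right child},\\ 2^i+2^{i+1}\mathbb Z&\text{otherwise}.\end{cases}$$

Let $f_v:\mathbb Z\to\Lambda_v$ round upwards if $v$ is an existential node or a true leaf. Let it round downwards if $v$ is a universal node or a false leaf.

Take $k\in\Lambda_v+2^i$ and apply the maps of the subtree of $v$ in postorder: left subtree, right subtree, then $v$. We claim that the result is $k+2^i$ if $v$ is true and $k-2^i$ if $v$ is false, and that all intermediate values lie within $2^i$ of $k$.

This is clear for a leaf. For an inner node, $k$ is a multiple of $2^i$, so the claim applies to the left child. The result $k\pm2^{i-1}$ is an odd multiple of $2^{i-1}$, so the claim then applies to the right child. We arrive at $k+2^i$, $k$ or $k-2^i$ according as two, one or none of the children are true. Finally, $f_v$ fixes $k\pm2^i$, and it sends $k$ to $k+2^i$ if $v$ is existential and to $k-2^i$ if $v$ is universal. This proves the claim.

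Put $W=2^q$ and $M=2^{q+1}-1$. Number the maps $f_1,\dots,f_M$ in postorder, restrict them to $\{-W,\dots,W\}$, and truncate their values to this range. They remain nondecreasing and idempotent, so each fibre is an interval containing exactly one fixed point. The image of $f_M$ is $\{-W,W\}$. By the claim, $f_M\cdots f_1(0)$ equals $W$ if the formula is true and $-W$ if it is false.

Form a graph on the points $(l,k)$ with $1\le l\le M$ and $|k|\le W$, as follows.

- Join $(l,k)$ to $(l,k+1)$ when $k<W$ and $f_l(k)=f_l(k+1)$.
- Join $(l,k)$ to $(l+1,k)$ when $l<M$ and $f_l(k)=k$.

In each column except the last, every fibre is a vertical path with exactly one edge to the next column. The graph therefore consists of two trees, one containing $(M,W)$ and the other $(M,-W)$. A path that never moves left leads from $a^0=(1,0)$ to $(M,f_M\cdots f_1(0))$.

Now add an edge from $(M,W)$ to $a^1=(M+1,W)$, and add the grid path

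$$a^0\to(0,0)\to(0,-W-1)\to(M,-W-1)\to(M,-W).$$

If the formula is true, this path joins the two trees into one. If it is false, the path has both ends in the tree that does not contain $a^1$.

Membership of a given vertex or edge can be tested in polynomial time. After a translation, the graph is therefore a succinct complex. ■

**Theorem 4.** *Fix $m$, and consider either* (Q) *or* (M).

(i) *For $m=2$, questions* (I)–(IV) *are coNP-complete.*

(ii) *For $m=3$ and $m=4$, they are PSPACE-complete.*

(iii) *For $m\ge5$, questions* (I) *and* (II) *are PSPACE-complete, and* (III) *and* (IV) *are PSPACE-hard.*

*Proof.* Membership is Proposition 4.

For $m=2$, take a Boolean formula in $N$ variables. Let $\Gamma\subset[0,2^N]$ contain all integer points, and the edge $[k,k+1]$ exactly when the binary digits of $k$ falsify the formula. If the formula is unsatisfiable, $\Gamma$ is an interval. Otherwise $0$ and $2^N$ lie in different components. Theorem 3 now gives coNP-hardness of all four questions.

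For $m\ge3$, place the complex of Proposition 5 in a coordinate plane of $R^{m-1}$, and apply Theorem 3 with $x^0=x(a^0)$ and $x^1=x(a^1)$. All four answers are positive if the quantified formula is true, and all four are negative if it is false. ■

The same instances bear on the question about local search raised in the Introduction.

**Corollary 1.** *Consider a linear program with one constraint* (Q) *of rank three, and a given feasible point $x^0$. It is PSPACE-hard to distinguish between the following cases:*

(a) *a feasible polygonal path, along which the cost never increases, leads from $x^0$ to a global optimal solution;*

(b) *no feasible path at all leads from $x^0$ to a global optimal solution.*

*Proof.* Take the instance just constructed, add the inequality $y_1\le a^1_1$, and minimize $-y_1$. The optimal solutions are the feasible points with $y_1=a^1_1$, and $x(a^1)$ is one of them.

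Every feasible $x$ has $y(x)\in T$, so $y(x)$ lies within $\frac14$ of $\Gamma$. Different components of $\Gamma$ are at distance at least 1. If the formula is false, parts (i) and (ii) of Proposition 5 therefore give (b).

If the formula is true, follow the path from $a^0$ to $a^1$. List in order the points of $D$ with all steps exact that represent its vertices and edges. These points have $w\le-\rho_1^2$, and consecutive ones differ in $y$ by at most $h\le\rho_1$. On the segment between consecutive points, $w\le-\rho_1^2+h^2/4<0$. Since $y_1$ never decreases along the list, (a) holds. ■

*Remark 2.* Our instances contain numbers with polynomially many digits. We make no claim of hardness for data written in unary.

## 6. The Case of Rank Five or More

From rank five on, the dual set $T$ has room for every finitely presented fundamental group. The following theorem combines Theorem 2 with classical results of topology.

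**Theorem 5.** *For both* (Q) *and* (M), *question* (III) *is undecidable for every fixed $m\ge5$, and question* (IV) *is undecidable for every fixed $m\ge6$.*

*Proof.* By the Adian–Rabin theorem, triviality of a finitely presented group $\pi$ is undecidable. By a theorem of Stallings, every finite 2-complex is homotopy equivalent to a polyhedron in $R^4$ (see [9]). So some connected rational simplicial complex in $R^4$ has fundamental group $\pi$. Such a complex can be found by enumerating complexes together with sequences of Tietze transformations.

Theorem 2 turns this complex into an instance of any rank $m\ge5$. Feasible points are supplied by the generators of $D$ in the proof of that theorem. The feasible set is simply connected exactly when $\pi$ is trivial.

For (IV) we use Novikov's refinement (see [7]): triviality is undecidable for a computable sequence of finitely presented groups $\pi$ with $H_1(\pi)=H_2(\pi)=0$. It suffices to show that each such group is the fundamental group of an acyclic compact polyhedron in $R^5$. Indeed, acyclicity is decidable, so the same enumeration finds such a polyhedron. It is contractible exactly when $\pi$ is trivial, and Theorem 2 applies again.

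We use two theorems of Kervaire [15]. First, every such $\pi$ is the fundamental group of a smooth homology 5-sphere $X$. Second, every smooth homology 4-sphere bounds a compact contractible smooth manifold.

Take a handle decomposition of $X$, ordered by index and with one 0-handle. Let $X_2$ be the union of the handles of index at most two. Then $\pi_1(X_2)=\pi$, $H_1(X_2)=0$, and $H_2(X_2)$ is free. Since $H_2(X)=0$, the attaching spheres of the 3-handles generate $H_2(X_2)$.

Any change of basis of the free abelian group on the 3-handles can be realized by handle slides [18, Theorem 7.6]. We may therefore assume that some of the attaching spheres form a basis of $H_2(X_2)$. Let $V$ be the union of $X_2$ and the corresponding handles. Then $V$ is acyclic and $\pi_1(V)=\pi$.

By Lefschetz duality, $\partial V$ is a homology 4-sphere. Also, $V$ is built from a collar of $\partial V$ with handles of index at least two, so $\pi_1(\partial V)\to\pi_1(V)$ is onto. Gluing a contractible manifold to $\partial V$ therefore gives a simply connected homology 5-sphere. Such a manifold is diffeomorphic to the standard sphere [18, Sec. 9].

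Thus $V$ is a compact smooth domain in $R^5$. A smooth triangulation shows that it is homeomorphic to a polyhedron in $R^5$, as required. ■

*Remark 3.* We do not know whether (IV) is decidable for $m=5$. An algorithm for it would decide triviality for groups presented with equally many generators and relators, which to our knowledge is an open problem. Indeed, such a group either has nontrivial abelianization, which can be checked, or has an acyclic presentation complex. In the second case, Stallings' theorem and the enumeration above produce an acyclic polyhedron in $R^4$ with that fundamental group.
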